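\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Dv}{Div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\T}{^{\rm T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\begin{center}
{\Large\bf A Stein phenomenon for robust estimating equations\\[1mm]
in longitudinal linear regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Summary.}
Robust generalized estimating equations apply a bounded function to each residual and then weight by an inverse working correlation matrix. This paper shows that this construction can be improved under all error densities at once. The setting is a balanced linear model with time-varying covariates that are independent of the errors. With three or more visits and a non-diagonal working correlation, a closed-form correction never increases the sandwich covariance, and lowers it whenever the error density is positive. The correction uses the first two moments of the covariates and no knowledge of the error distribution. For centred covariates that are uncorrelated across visits and have a common covariance, we determine exactly when the Huber and Tukey equations are admissible among fixed estimating functions. For the same covariates, Tukey's biweight and an autoregressive working correlation, we construct corrections that are never worse and that reach the Cram\'er--Rao bound as the number of visits grows. This holds simultaneously for all stationary ergodic error processes with densities under which the biweight has positive mean slope.

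\section{Introduction}

Repeated measurements on a subject are correlated, and some of them are often outlying. Generalized estimating equations (GEE; Liang and Zeger, 1986) deal with the correlation through a working correlation matrix $R$. The usual way of dealing with outliers as well is to replace each residual by a bounded function $\psi$ of it. A subject with covariate matrix $X$ and residual vector $e$ then contributes $X\T R^{-1}\psi(e)$ to the equation. He et al.\ (2005) and Wang et al.\ (2005) studied equations of this form. Fan et al.\ (2012) used them for variable selection with Huber's function, and Lv et al.\ (2015) did so with the exponential squared loss. Fu et al.\ (2020) adopted Tukey's biweight, estimated an unstructured $R$ from the transformed residuals, and chose the cut-off by minimizing the determinant of the sandwich covariance. They left open the case where the number of visits $m$ diverges or exceeds the number of subjects $n$.

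The aim of such tuning is to give up as little efficiency as possible in return for robustness. Other work has the same concern with efficiency. Qu et al.\ (2000) combined several working matrices optimally, and Young and Shah (2024) learned the weights by minimizing the sandwich variance. For independent observations, Feng et al.\ (2024) learned the best convex loss, and adaptive estimators (Bickel, 1982) estimate the error density itself. All of these methods choose an estimating function to suit the error distribution at hand. They do not ask whether the robust GEE is beaten by a single other estimating function under \emph{every} error distribution, with no increase in the influence of any residual vector. A likelihood score cannot be beaten in this way, because it is optimal at its own distribution (Godambe, 1960). But $R^{-1}\psi(e)$ is in general not a gradient, and so it is not a likelihood score. Li and McCullagh (1994) studied such non-conservative estimating functions with the different purpose of recovering an objective function.

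In this article, we answer the question for linear models whose errors have a density and are independent of time-varying covariates. When $m\ge3$ and $R$ is not diagonal, the robust GEE is inadmissible, and an explicit correction dominates it. When the covariates are centred, with a common covariance and no correlation across visits, we obtain a complete classification for the Huber and Tukey functions. For those covariates, the biweight and an autoregressive $R$, we also show that the free gain can be as large as possible. One sequence of dominating equations is efficient in the limit $m\to\infty$ for every stationary ergodic error process with densities and $E\psi'>0$. With normal covariates, a one-step estimator attains this bound whatever the relative size of $m$ and $n$.

The threshold $m=3$ recalls the theorem of Stein (1956), but it has a different cause: three is the smallest dimension in which a non-vanishing smooth vector field can fail to have a local integrating factor. The link between this failure and closed paths of strict descent is classical in thermodynamics and consumer theory (Carath\'eodory, 1909; Hurwicz and Richter, 1979), and it suggested our correction. Our admissibility proof adapts the recurrence argument of Brown (1971). One case of the classification uses the vector field of James and Stein (1961), and the construction for large $m$ uses score matching (Hyv\"arinen, 2005) within a subject.

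Section 2 describes the correction and its computation, and Section 3 states the results. Section 4 works out two examples, and Section 5 discusses the limits of the theory. All proofs are in the Appendix.

\section{Corrected robust GEE}

Suppose that $Y_i=X_i\beta+e_i$ for $i=1,\ldots,n$, where $Y_i\in\R^m$ and $X_i$ is $m\times p$. After variable selection, $X_i$ holds the retained covariates. We write $(X,e)$ for a generic subject, $e_j$ for the $j$th coordinate of $e$ when no subject index is in use, and $P$ for the law of $e$. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$, and $\preceq$ is the positive semidefinite order. The Jacobian in $e$ is denoted by $D$. Derivatives of Lipschitz functions are understood almost everywhere.

An \emph{estimating function} is a map $U(X,e)\in\R^p$ that is Lipschitz in $e$, with both the Lipschitz constant and $|U(X,0)|$ square integrable in $X$. If $EU=0$, the equation $\sum_iU(X_i,Y_i-X_i\beta)=0$ has sandwich covariance
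\[
V(U,P)=B^{-1}M(B^{-1})\T,\qquad B=E\{(DU)X\},\qquad M=E(UU\T).
\]
A \emph{score} is a bounded Lipschitz map from $\R^m$ to $\R^m$. The robust GEE uses $U=X\T\Psi(e)$ with the score
\begin{equation}\label{score}
\Psi(e)=W\{\psi(e_1),\ldots,\psi(e_m)\}\T .
\end{equation}
Here $R$ is a positive definite correlation matrix, and $W$ is a positive multiple of $R^{-1}$ with $\|W\|\le1$. The multiple does not affect the estimator.

The function $\psi$ is odd, bounded, continuous and not identically zero. Outside a finite symmetric set of break points it has three bounded continuous derivatives. We measure residuals in units of the cut-off, so that the main examples are
\[
\psi(u)=\max\{-1,\min(u,1)\}\quad\text{(Huber)},\qquad
\psi(u)=u\{\max(1-u^2,0)\}^2\quad\text{(biweight)}.
\]
The exponential squared loss, for which $\psi(u)=u\exp(-u^2)$, is also covered.

\subsection{Methodology}

Let $C=\Cov(\vc X)$, with Moore--Penrose inverse $C^+$, and let $\Gamma\succeq0$ be a $p\times p$ matrix such that $\Gamma\otimes I_m\preceq C$. Define the $m\times p$ matrix $Z$ by
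\begin{equation}\label{Z}
\vc Z=(\Gamma\otimes I_m)\,C^{+}\vc(X-EX).
\end{equation}
In the simplest case, $EX=0$ and $C=\Gamma\otimes I_m$ is nonsingular. Then $Z=X$, and for any score $\Psi$,
\begin{equation}\label{v}
V(X\T\Psi,P)=v(\Psi,P)\,\Gamma^{-1},\qquad
v(\Psi,P)=\frac{E|\Psi(e)|^2}{\{E\dv\Psi(e)\}^2}.
\end{equation}
This suggests looking for a field $g$ such that
\begin{equation}\label{goal}
\dv g=0,\qquad |\Psi(e)+g(e)|\le|\Psi(e)|\quad\text{for all }e,
\end{equation}
and using the corrected estimating function
\begin{equation}\label{Ustar}
U^*(X,e)=X\T\Psi(e)+Z\T g(e).
\end{equation}

Let $\tau$ be a set of three visits. Write $\Psi_\tau$ for the corresponding three coordinates of $\Psi$, and $\nabla_\tau$ and $\curl_\tau$ for the gradient and curl in these variables. Put $F_\tau=\Psi_\tau\T\curl_\tau\Psi_\tau$. For the score (\ref{score}) and $\tau=\{1,2,3\}$, writing $\psi_j'=\psi'(e_j)$,
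\begin{equation}\label{F}
F_\tau=\Psi_1W_{23}(\psi_2'-\psi_3')+\Psi_2W_{13}(\psi_3'-\psi_1')+\Psi_3W_{12}(\psi_1'-\psi_2').
\end{equation}
Fix a smooth function $\xi:\R\to[0,1]$ that vanishes exactly at the break points and equals one outside a bounded interval. Let $\chi_\tau=\prod_{j\in\tau}\xi(e_j)$, and define
\begin{align}
g_\tau&=\curl_\tau(\chi_\tau^2F_\tau^3\Psi_\tau)=\chi_\tau F_\tau^2\,k_\tau,\label{gtau}\\
k_\tau&=(2F_\tau\nabla_\tau\chi_\tau+3\chi_\tau\nabla_\tau F_\tau)\times\Psi_\tau+\chi_\tau F_\tau\curl_\tau\Psi_\tau.\nonumber
\end{align}
We set $g_\tau=0$ where $\chi_\tau=0$, and regard $g_\tau$ as an $m$-vector with zeros outside $\tau$. For a step size $t>0$, the correction and its guaranteed gain are
\begin{equation}\label{g}
g=-t\binom m3^{-1}\sum_\tau g_\tau,\qquad
\Lambda=t\binom m3^{-1}\sum_\tau\chi_\tau^2F_\tau^4 .
\end{equation}

\subsection{Algorithm}

The correction is applied in one pass after an existing fit.

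\noindent Step 1. Select the variables and obtain $\hat\beta$, a working correlation $\hat R$ and a cut-off $\hat b$ on the scale of the response. The smooth-threshold procedure of Fu et al.\ (2020) is one way to do this.

\noindent Step 2. Put $\hat W=\hat R^{-1}/\|\hat R^{-1}\|$ and $r_i=(Y_i-X_i\hat\beta)/\hat b$. Form $Z_i$ from the selected columns by (\ref{Z}), and form $\Psi$ and $g$ with $W=\hat W$.

\noindent Step 3. Keep the unselected coefficients at zero and update the others to
\begin{equation}\label{onestep}
\tilde\beta=\hat\beta+\hat b\Big\{\sum_{i=1}^nX_i\T D\Psi(r_i)X_i\Big\}^{-1}\sum_{i=1}^nU^*(X_i,r_i).
\end{equation}

\subsection{Selection of the step size}

We take any $t$ with $0<t\le1/\sup|k_\tau|^2$. The supremum is over $e$, $\tau$ and all $W$ with $\|W\|\le1$. It is finite and depends only on $m$, $\psi$ and $\xi$, so the step size is not estimated from the data.

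\section{Asymptotic properties}

We use the following conditions. The number $p$ of nonzero coefficients is fixed, while the number of candidate covariates in Step 1 matters only through C4.

C1. The pairs $(X_i,e_i)$ are independent and identically distributed, and $E\|X\|^4<\infty$. The error $e$ has a density on $\R^m$ and is independent of $X$. Either $EX=0$ or each coordinate of $e$ is symmetric about zero.

C2. We have $\Gamma\otimes I_m\preceq C$ for some nonzero $\Gamma\succeq0$, and the design moments needed to form $Z$ are known.

C3. We have $EX=0$ and $C=\Gamma\otimes I_m$, where $\Gamma$ is positive definite.

C4. Step 1 selects the true model with probability tending to one, and $\hat\beta-\beta=O_p(n^{-1/2})$. In probability, $\hat R$ tends to a positive definite $R$, and $\hat b$ tends to a positive constant, which is taken as the unit of the response.

C5. The function $\psi$ is the biweight. For each $m$, $R$ is the correlation matrix of $m$ consecutive terms of a fixed stationary autoregression of order $q\ge1$, and $W=\kappa R^{-1}$ with $\kappa>0$ fixed and small enough that $\|W\|\le1$.

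{\bf Remark.} Condition C1 puts no restriction on the tails of the errors or on their dependence within a subject. The inequality in C2 holds as soon as one covariate, after linear regression on all the others, has a nonsingular covariance across visits. The other columns may include an intercept and baseline covariates. Condition C3 holds when centred covariates are drawn independently from one nonsingular distribution at each visit. It implies C2 with $Z=X$, so that $\Gamma$ need not be known. Condition C5 includes the AR(1) working correlation with any nonzero parameter. No condition requires $R$ to be correctly specified.

\begin{proposition}\label{p1}
Assume C1 and C2, and let $m\ge3$ and $R\ne I_m$. Let $U=X\T\Psi$ be the robust GEE, with nonsingular $B$, and let $g$ be given by (\ref{g}).

\noindent{\rm(1)} The field $g$ is bounded and Lipschitz, $\dv g=0$, and $|\Psi+g|^2\le|\Psi|^2-\Lambda$ everywhere.

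\noindent{\rm(2)} The function $U^*$ is unbiased and has the same matrix $B$ as $U$. Moreover,
\[
E(U^*U^{*\rm T}\mid e)\preceq E(UU\T\mid e)-\Lambda(e)\Gamma,
\]
and therefore
\[
V(U^*,P)\preceq V(U,P)-E\{\Lambda(e)\}\,B^{-1}\Gamma(B^{-1})\T .
\]
We have $E\Lambda(e)>0$ if the error density is positive everywhere. For the biweight it is enough that $P(\max_j|e_j|<1)>0$.

\noindent{\rm(3)} If C4 also holds and $\psi$ is Huber's function or the biweight, then, for fixed $m$, $\sqrt n(\tilde\beta-\beta)\to N\{0,V(U^*,P)\}$ in distribution.
\end{proposition}

The influence function of the corrected estimator is $B^{-1}U^*$. Part (2) thus says that every residual vector, however outlying, has no more influence than before, in mean square over the covariates. Part (3) shows that the gain remains after $R$ and the cut-off have been tuned by any convergent rule, even an optimal one, unless the limit of $\hat R$ is the identity.

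We next ask which scores cannot be improved. Under C3, let $\mathcal P_\Psi$ be the set of laws with a density for which $E\dv\Psi>0$, and suppose that it is not empty. Call $\Psi$ \emph{inadmissible} if some estimating function $U$ is unbiased, has nonsingular $B$ and satisfies $V(U,P)\preceq V(X\T\Psi,P)$ at every $P\in\mathcal P_\Psi$, with the two sides different for some such $P$. Otherwise call $\Psi$ \emph{admissible}. The competitor may be nonlinear in $X$, but it is one fixed function.

\begin{proposition}\label{p2}
Assume C1 and C3, and let $\Psi$ be any score.

\noindent{\rm(1)} If $\Psi$ is three times continuously differentiable near a point at which some $F_\tau$ is nonzero, then $\Psi$ is inadmissible.

\noindent{\rm(2)} The score $\Psi$ is admissible if it has both of the following properties.

{\rm(a)} Near the origin $\Psi=\nabla\rho_0$, where $\rho_0$ is smooth on $\R^m$, has a bounded Hessian, and satisfies $\kappa_1|e|^2\le\rho_0(e)\le\kappa_2|e|^2$ for some $\kappa_1,\kappa_2>0$.

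{\rm(b)} Almost everywhere $\Psi=\mu\nabla\rho$, where $\rho\ge0$ is locally Lipschitz and $\mu>0$. For each $l<\sup\rho$, the function $\mu$ is bounded on $\{\rho<l\}$, and $\{\rho<l,\ |e|<r\}$ has volume $O(r^2)$ as $r\to\infty$.
\end{proposition}

The vanishing of all the $F_\tau$ is the Frobenius integrability condition. By part (1), a smooth admissible score must therefore have the form $\mu\nabla\rho$ near each point where it is nonzero. Part (2) is a global partial converse. For the two standard functions the answer is complete.

\begin{proposition}\label{p3}
Under C1 and C3, the score (\ref{score}) is admissible in exactly the following cases.
\begin{center}\rm
\begin{tabular}{lcc}
\hline
 & $R=I_m$ & $R\ne I_m$\\
\hline
Huber & every $m$ & $m=2$\\
Biweight & $m\le3$ & never\\
\hline
\end{tabular}
\end{center}
\end{proposition}

Finally, we ask how much can be gained without losing anywhere. For a stationary process $(e_j)$ whose finite-dimensional laws have densities, define the Fisher information per visit by
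\begin{equation}\label{I}
\I=\sup_f\frac{\{E(\partial f/\partial e_0)\}^2}{Ef^2}\in(0,\infty].
\end{equation}
The supremum is over all $k$ and all smooth compactly supported functions $f(e_{-k},\ldots,e_k)$ with $Ef^2>0$. This is the variational form of Fisher information used by Huber (1964). By stationarity, the information for a shift of any one coordinate of $(e_1,\ldots,e_m)$ is at most $\I$. Under C3, one subject thus carries information at most $m\I\Gamma$ about $\beta$, even if the error density is known.

\begin{proposition}\label{p4}
Assume C1, C3 and C5. There are scores $\Psi_m^*=\Psi+g_m$, depending only on $m$ and the working correlation model, with the following properties.

\noindent{\rm(1)} For every $m$, the field $g_m$ satisfies (\ref{goal}). Hence $v(\Psi_m^*,P)\le v(\Psi,P)$ for every $P\in\mathcal P_\Psi$.

\noindent{\rm(2)} Let $P_m$ be the law of $m$ consecutive terms of any stationary ergodic process that has finite-dimensional densities and satisfies $E\psi'(e_1)>0$. Then
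\[
\lim_{m\to\infty}m\,v(\Psi_m^*,P_m)=1/\I,
\]
whereas $m\,v(\Phi,P_m)\ge1/\I$ for every $m$ and every score $\Phi$.

\noindent{\rm(3)} In the setting of {\rm(2)}, let $X$ be normal and let $m\to\infty$, with $n=n(m)\ge1$ arbitrary. Suppose that $\hat\beta-\beta=O_p\{(nm)^{-1/2}\}$ and that $\hat\beta$ is rounded to the grid $(nm)^{-1/2}\mathbb Z^p$. Compute (\ref{onestep}) with $\hat b=1$, $\hat W=W$ and $g=g_m$. Then
\[
\sqrt{nm}\,(\tilde\beta-\beta)\to N(0,\I^{-1}\Gamma^{-1})\quad\text{in distribution}.
\]
\end{proposition}

For long ergodic series, the whole efficiency loss of the biweight GEE can therefore be recovered at no cost under any other error density. This does not follow merely from the possibility of learning the error law from a long series. By Proposition \ref{p3}, Huber's score with working independence admits no such improvement for any $m$, although it is inefficient at the normal distribution.

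\section{Examples}

The two examples are analytical, and are modelled on the autoregressive simulation settings of Fu et al.\ (2020). We assume C3 and C5. Let $(z_j)$ be a normal AR(1) process with unit variance and correlation $\alpha$, and let $\sigma>0$ be the error scale in units of the cut-off.

\subsection{Normal errors}

If $e_j=\sigma z_j$, then $E\psi'(e_1)=\sigma^{-2}E\{e_1\psi(e_1)\}>0$ and $\I=(1+\alpha^2)/\{\sigma^2(1-\alpha^2)\}$. The corrected equation has the same limiting variance as generalized least squares with the true covariance. This is so however small the cut-off is relative to $\sigma$, and even if the working autoregression is wrong.

\subsection{Contaminated errors}

Let $e_j=\sigma(z_j+o_j)$, where the $o_j$ are independent of each other and of $(z_j)$. Each $o_j$ is zero with probability $0.8$ and is drawn from $N(10,1)$ otherwise. Fix any $\sigma$ for which $E\psi'(e_1)>0$.

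The transformed residuals are independent given $(z_j)$, so their covariance matrix is at least $c_1I_m$, where $c_1=E\operatorname{Var}\{\psi(e_1)\mid z_1\}>0$ does not depend on $\alpha$. Since $|\psi'|\le1$, the biweight GEE with \emph{any} working correlation satisfies
\[
m\,v(\Psi,P_m)\ge c_1m\tr(W^2)/(\tr W)^2\ge c_1 .
\]
Bounded Lipschitz functions may be used in (\ref{I}), as shown in Appendix A.4. Take $f=\tanh\{(e_0-e_1)/s\}$ with $s^2=2\sigma^2(1-\alpha)$. Its derivative in $e_0$ is positive, and with probability $0.64$ both visits are clean and the argument is standard normal. Hence $\I\ge c_2/(1-\alpha)$ for some $c_2>0$. In the limit $m\to\infty$, the correction divides the variance by at least $c_1c_2/(1-\alpha)$, which is unbounded as $\alpha\to1$.

\section{Conclusions}

Bounding each residual and then applying a working correlation gives, for three or more visits, a score with no integrating factor. In linear models with time-varying covariates independent of the errors, this wastes information, and part of the waste can be removed without knowing the error distribution. In the setting of Proposition \ref{p4}, all of it can be removed in the limit.

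The results have limits. The step size in (\ref{g}) is conservative, and the gain for small $m$ may be numerically slight; no simulations are reported here. Proposition \ref{p4} gives no rate in $m$, and it does not cover the exchangeable working correlation or a data-dependent one. Independence of errors and covariates is used throughout, and the correction may be biased without it. Nonlinear links, leverage weights and designs with only baseline covariates are not treated. Admissibility is relative to fixed estimating functions, so it does not rule out improvement by estimating the error density across subjects.

\section*{Appendix: Proofs}

\subsection*{A.1 Proof of Proposition \ref{p1}}

\emph{Part (1).} The hyperplanes on which a coordinate equals a break point cut $\R^m$ into finitely many boxes. Inside each box, $g_\tau$ is bounded, has bounded continuous derivatives, and has zero divergence because it is a curl. It is continuous across the hyperplanes of coordinates in $\tau$, where $\chi_\tau=0$. It is continuous across the other hyperplanes because it depends on $e_k$, $k\notin\tau$, only through $\psi(e_k)$. Hence $g_\tau$ is Lipschitz.

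A cross product with $\Psi_\tau$ is orthogonal to $\Psi_\tau$, so (\ref{gtau}) gives $\Psi\T g_\tau=\chi_\tau^2F_\tau^4$. Therefore
\begin{equation}\label{key}
|\Psi-tg_\tau|^2=|\Psi|^2-t\chi_\tau^2F_\tau^4(2-t|k_\tau|^2)\le|\Psi|^2-t\chi_\tau^2F_\tau^4 .
\end{equation}
Averaging over $\tau$ and using the convexity of $|\cdot|^2$ proves (1).

\emph{Part (2).} Unbiasedness follows from C1 and $EZ=0$. Put $H=\Gamma\otimes I_m$. Since $0\preceq H\preceq C$,
\[
E\{\vc Z(\vc X)\T\}=HC^+C=H,\qquad \Cov(\vc Z)=HC^+H\preceq H .
\]
Thus $E(Z\T AX)=\tr(A)\Gamma$ for every fixed $m\times m$ matrix $A$, and $E(Z\T uu\T Z)\preceq|u|^2\Gamma$ for every fixed vector $u$. Taking $A=Dg(e)$ shows that $B$ is unchanged. Taking $A=g\Psi\T$ and $u=g$ gives
\[
E(U^*U^{*\rm T}-UU\T\mid e)\preceq(2\Psi\T g+|g|^2)\Gamma\preceq-\Lambda\Gamma .
\]

It remains to show that some $F_\tau$ does not vanish. Relabel the visits so that $W_{12}\ne0$, and take $\tau=\{1,2,3\}$. As $\psi$ is not linear, there are points $s$ and $u$, neither a break point, with $\psi(u)\ne0$ and $\psi'(s)\ne\psi'(u)$. At $e=(s,u,\pm u,0,\ldots,0)\T$, formula (\ref{F}) becomes
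\[
F_\tau=\{\psi'(s)-\psi'(u)\}\psi(u)(\eta_1\pm\eta_2),\qquad
\binom{\eta_1}{\eta_2}=\begin{pmatrix}W_{22}&W_{23}\\W_{23}&W_{33}\end{pmatrix}\binom{-W_{13}}{W_{12}} .
\]
The $2\times2$ matrix is positive definite, so $(\eta_1,\eta_2)\ne0$, and one choice of sign gives $F_\tau\ne0$. Hence $\Lambda>0$ on an open set. For the biweight we may take $s,u\in(-1,1)$. Then $F_\tau$ is a nonzero polynomial on $(-1,1)^m$, and $\Lambda>0$ almost everywhere on that cube.

\emph{Part (3).} We work on the event that the true model is selected, and normalize $\|W\|=1$. For $\theta=(b,W')$ near $\theta_0=(1,W)$ and $\delta$ near zero, let $f_{\theta,\delta}=U^*\{X,(e-X\delta)/b\}$, with $W'$ in place of $W$. The fields $\Psi$ and $g$ are polynomials in $W'$ with bounded Lipschitz coefficients, and they are constant in each coordinate outside a bounded interval. So $f_{\theta,\delta}$ is Lipschitz in $(\theta,\delta)$, with constant $O(1+\|X\|^2)$. This constant is square integrable, so the class is Donsker. With $\hat\delta=\hat\beta-\beta$ and $\hat\theta=(\hat b,\hat W)$, it follows that
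\[
\frac1n\sum_iU^*(X_i,r_i)=\frac1n\sum_if_{\theta_0,0}(X_i,e_i)+Ef_{\theta,\delta}\big|_{(\hat\theta,\hat\delta)}+o_p(n^{-1/2});
\]
see van der Vaart (1998, Example 19.7 and Lemma 19.24).

By C1, $Ef_{\theta,0}=0$ for every $\theta$. If $\pi$ is the error density, then
\[
Ef_{\theta,\delta}=-b^{-1}\int_0^1E\int DU^*(X,y/b)X\delta\;\pi(y+sX\delta)\,dy\,ds .
\]
Translation is continuous in $L^1$, and $\|DU^*\|=O(1+\|X\|)$. Replacing $\pi(y+sX\delta)$ by $\pi(y)$ therefore costs $o(|\delta|)$, uniformly in $\theta$. After this replacement the term in $g$ is zero, as in part (2). Since $\psi'$ is bounded and continuous almost everywhere, we get $Ef_{\theta,\delta}=-B\delta+o(|\delta|)$ as $(\theta,\delta)\to(\theta_0,0)$. The same property of $\psi'$ and dominated convergence give $n^{-1}\sum_iX_i\T D\Psi(r_i)X_i\to B$ in probability. Substitution in (\ref{onestep}) cancels $\hat\delta$ up to $o_p(n^{-1/2})$, and the central limit theorem completes the proof. \qed

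\subsection*{A.2 Proof of Proposition \ref{p2}}

\emph{Part (1).} In (\ref{gtau}), take $\chi_\tau$ to be a smooth bump function supported near the given point. For small $t$, (\ref{key}) shows that $-tg_\tau$ satisfies (\ref{goal}), strictly on an open set. The set $\mathcal P_\Psi$ contains a law with positive density, obtained by mixing any member with a small normal component. Now apply (\ref{v}).

\emph{Part (2).} By a linear change of parameter we may take $\Gamma=I_p$. Suppose that $V(U,P)\preceq V(X\T\Psi,P)$ on $\mathcal P_\Psi$. We show that $LU=X\T\Psi$ for a nonsingular matrix $L$, so that equality always holds. Below, $E_X$ is the expectation over $X$ alone.

\emph{Step 1: agreement near the origin.} Let $\Psi=\nabla\rho_0$ for $|e|\le r_0$, put $U_0=X\T\nabla\rho_0$, and let $P_c$ have density proportional to $\exp(-c\rho_0)$. Since $\dv\Psi(0)>0$, we have $P_c\in\mathcal P_\Psi$ for large $c$. Under $P_c$, integration by parts gives $B=cE(UU_0\T)$. Hence $M$ is nonsingular and
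\[
\tr V(U,P_c)^{-1}=c^2\Big\{E|U_0|^2-\min_LE|U_0-LU|^2\Big\}.
\]
The same identity holds for $X\T\Psi$, so $\min_LE|U_0-LU|^2\le E|U_0-X\T\Psi|^2$. The integrand on the right vanishes for $|e|\le r_0$ and grows at most quadratically. Cancelling the normalizing constant of $P_c$, we obtain
\[
\exp(-c\kappa_2r_1^2)\min_L\int_{|e|<r_1}E_X|U_0-LU|^2\,de=O\{\exp(-c\kappa_1r_0^2)\}.
\]
Choose $r_1>0$ with $\kappa_2r_1^2<\kappa_1r_0^2$ and let $c\to\infty$. The minimum, which is attained, must be zero. The minimizing $L$ is nonsingular because the components of $U_0$ are linearly independent on this ball. Replacing $U$ by $LU$, we may assume that $\Delta=U-X\T\Psi$ vanishes for $|e|<r_1$.

\emph{Step 2: a differential inequality.} Define
\[
g(e)=p^{-1}E_X(X\Delta),\qquad \nu(e)=p^{-1}E_X|\Delta|^2 .
\]
The field $g$ is Lipschitz, and $|g|^2\le\nu$ by the Cauchy--Schwarz inequality. Under any law with a density and compact support, passing from $X\T\Psi$ to $U$ increases $\tr B$ by $pE\dv g$ and $\tr M$ by $pE(2\Psi\T g+\nu)$.

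Let $P_0$ be uniform on a small ball centred at the origin. At $P_0$, both estimating functions have $B=a_0I_p$ and $M=b_0I_p$, where $c=a_0/b_0$ tends to infinity as the ball shrinks. Let $P_1$ have a density and compact support. Along $(1-\epsilon)P_0+\epsilon P_1$, the derivative of $\tr V^{-1}=\tr(B\T M^{-1}B)$ at $\epsilon=0$ is $2c\tr\dot B-c^2\tr\dot M$. This derivative is at least as large for $U$ as for $X\T\Psi$. As $P_1$ is arbitrary,
\begin{equation}\label{diff}
2\dv g\ge c\,(2\Psi\T g+\nu)\quad\text{almost everywhere}.
\end{equation}
Letting $c\to\infty$ along a sequence, we also get
\begin{equation}\label{sign}
2\Psi\T g+\nu\le0 .
\end{equation}

\emph{Step 3: only the zero solution exists.} Fix $c>0$ for which (\ref{diff}) holds. Let $0<l<\sup\rho$, and let $\bar\mu$ bound $\mu$ on $\{\rho<l\}$. By (\ref{sign}), $g\T\nabla\rho\le0$. So (\ref{diff}) gives $\dv g\ge c\bar\mu\,g\T\nabla\rho+c\nu/2$ on $\{\rho<l\}$. Put $w=(l-\rho)_+\exp(-c\bar\mu\rho)$. Using $g\T\nabla\rho\le0$ once more, we find
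\[
\dv(wg)\ge c\,w\nu/2\quad\text{almost everywhere on }\R^m .
\]
Multiply by $\zeta^2$, where $\zeta$ is Lipschitz with compact support, and integrate by parts. The Cauchy--Schwarz inequality, with $|g|^2\le\nu$ and $w\le l$, yields
\[
\int\zeta^2w\nu\le\frac{16\,l}{c^2}\int_{\{\rho<l\}}|\nabla\zeta|^2 .
\]
Take $\zeta=\min\{1,(2-\log|e|/\log r)_+\}$. By the volume bound, each of the $O(\log r)$ dyadic shells between $r$ and $r^2$ contributes $O(1/\log^2r)$ to the right-hand side. Letting $r\to\infty$ and then $l\uparrow\sup\rho$ shows that $\nu=0$ almost everywhere on $\{\rho<\sup\rho\}$. On the remaining set, $\nabla\rho=0$ almost everywhere, so $\Psi=0$ and (\ref{sign}) again gives $\nu=0$. Thus $\Delta=0$. \qed

\subsection*{A.3 Proof of Proposition \ref{p3}}

The cases with $m\ge3$ and $R\ne I_m$ follow from Proposition \ref{p1}. When $R=I_m$ we take $W=I_m$. Here and in Appendix A.4, $h$ is a fixed smooth nondecreasing function with $h=0$ on $(-\infty,1]$ and $h=1$ on $[2,\infty)$.

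\emph{Admissible cases with $R=I_m$.} Apply Proposition \ref{p2}(2) with $\rho=\sum_j\int_0^{e_j}\psi$ and $\mu=1$. A suitable $\rho_0$ is obtained by interpolating smoothly, inside the unit ball, between $\rho$ and $|e|^2$. For Huber's function the sets $\{\rho<l\}$ are bounded. For the biweight they lie in $\{\min_j|e_j|<1\}$, whose volume within radius $r$ is $O(r^{m-1})$. This is $O(r^2)$ when $m\le3$.

\emph{Huber's function with $m=2$.} Write $e=(x,y)\T$ and $\alpha=R_{12}$. On the wedge $\mathcal K=\{x\ge|y|,\ x>0\}$, put $\theta=\psi(y)/\psi(x)\in[-1,1]$. Up to a positive constant,
\[
\Psi=\psi(x)(1-\alpha\theta)\,(1,-\phi)\T,\qquad \phi=\frac{\alpha-\theta}{1-\alpha\theta}\in[-1,1].
\]
Truncating $\theta$ to $[-1,1]$ extends $\phi$ to a locally Lipschitz function on $\{x>0\}$. We have $\phi\le\alpha$ for $y\ge0$ and $\phi\ge\alpha$ for $y\le0$.

From a point of $\mathcal K$, follow the solution of $dx/dy=\phi$ towards the axis $y=0$. Along the way $x$ decreases at rate at most $|\alpha|<1$ and increases at rate at most one. The solution therefore stays in $\mathcal K$ and reaches the axis at a point $(\rho,0)$, with $(1-|\alpha|)x\le\rho(x,y)\le2x$. By Gronwall's inequality, on compact subsets of $\mathcal K$ the function $\rho$ is Lipschitz and $\partial\rho/\partial x$ has a positive lower bound. Since $\rho$ is constant along solutions, $\nabla\rho=(\partial\rho/\partial x)(1,-\phi)\T$ almost everywhere. Thus $\Psi=\mu\nabla\rho$ with $\mu$ positive and locally bounded.

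Near the origin $\Psi$ is linear, $\rho=(x^2-2\alpha xy+y^2)^{1/2}$, and $\mu$ is proportional to $\rho$. The reflections in the two diagonals commute with $\Psi$, and each fixes one edge of $\mathcal K$. They extend $\rho$ to a locally Lipschitz function on the plane with bounded sublevel sets. Proposition \ref{p2}(2) applies, with $\rho_0=e\T We/2$.

\emph{The biweight with $m=2$ and $R\ne I_2$.} For $x\ge1$ we have $\Psi_1=W_{12}\psi(y)$. Take
\[
g=\big(h(x)\max\{-W_{12}\psi(y),0\},\ 0\big)\T .
\]
Then $\dv g\ge0$ and $|\Psi+g|\le|\Psi|$, strictly on an open set. By (\ref{v}), $\Psi$ is inadmissible.

\emph{The biweight with $m\ge4$ and $R=I_m$.} Put $z=(e_2-1,e_3-1,e_4-1)\T$. Let $\omega$ be a nonzero smooth function from the unit sphere of $\R^3$ to $[0,1]$, supported in the positive octant. Define
\[
u(z)=\omega(z/|z|)\,h(|z|)\,\frac{z}{|z|^2},\qquad
d(z)=\dv u=\omega(z/|z|)\Big\{\frac{h(|z|)}{|z|^2}+\frac{h'(|z|)}{|z|}\Big\}.
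\]
Then $d$ is bounded, $d\ge|u|^2$, and $\Psi_2=\Psi_3=\Psi_4=0$ on the support of $u$. Let $\zeta(e_1)$ be a nonzero smooth function supported in $[1/4,3/4]$, an interval on which $\psi\ge\psi_0>0$. The bounded Lipschitz field
\[
g=t\,(-\zeta^2d,\ 2\zeta\zeta'u\T,\ 0,\ldots,0)\T
\]
has zero divergence, and
\[
2\Psi\T g+|g|^2\le t\zeta^2d\,\{-2\psi_0+t(\zeta^2d+4\zeta'^2)\}.
\]
For small $t>0$ this is nonpositive everywhere and negative on an open set. \qed

\subsection*{A.4 Proof of Proposition \ref{p4}}

Under C5, $W$ has bandwidth $q$ and its eigenvalues lie in a fixed interval $[\lambda,1]$ with $\lambda>0$. Except for boundedly many $j$, we have $W_{jj}=w_0>0$ and $W_{j,j+q}=w_q\ne0$. The biweight satisfies $|\psi|\le1$ and $|\psi'|\le1$. Both $\psi$ and $\varphi=(\psi')^3$ have Lipschitz derivatives, since $\psi'(\pm1)=0$. Define
\[
A_{jk}=W_{jk}\{\varphi(e_k)-\varphi(e_j)\},\qquad
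Q=\frac1m\sum_{j<k}A_{jk}^2,\qquad
\bar a=\frac{\dv\Psi}m,\qquad \bar b=\frac{|\Psi|^2}m .
\]
The matrix $A$ is antisymmetric, $\|A\|\le2$, $|\bar a|\le1$ and $\bar b\le1$. For vectors, write $s\wedge s'=ss'^{\rm T}-s's\T$. For a matrix field $K$, write $(\Dv K)_j=\sum_k\partial K_{jk}/\partial e_k$.

Call a vector field \emph{local} if its $j$th coordinate is a bounded Lipschitz function of the $e_k$ within a bounded distance of $j$, with all bounds independent of $j$ and $m$. Call it \emph{regular} if, in addition, the first partial derivatives of its coordinates are uniformly Lipschitz. An \emph{average} is the mean of the coordinates of a local field. A \emph{coefficient} is a fixed smooth function of finitely many averages of regular fields. The fields $\Psi$ and $A\Psi$ are regular, and $Q$ and $\bar b$ are coefficients. The bounds $O(\cdot)$ in the lemma and in Steps 1 and 2 are uniform in $e$ and $m$.

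\begin{lemma}\label{l1}
Let $H$ be a coefficient and let $s$ and $s'$ be regular fields. Then $\Dv(HA)$ and $\Dv(m^{-1}H\,s\wedge s')$ have zero divergence, norm $O(m^{1/2})$ and Lipschitz constant $O(1)$. Also $|\nabla H|=O(m^{-1/2})$ and
\[
\Dv(m^{-1}H\,s\wedge s')=m^{-1}H\,(s\dv s'-s'\dv s)+O(m^{-1/2}).
\]
\end{lemma}

\begin{proof}
The divergences vanish by antisymmetry. A local field has norm $O(m^{1/2})$ and Lipschitz constant $O(1)$. An average is bounded and has Lipschitz constant $O(m^{-1/2})$. Hence a smooth function of averages multiplied by a local field also has norm $O(m^{1/2})$ and Lipschitz constant $O(1)$. By the chain rule, $\nabla H=m^{-1}\sum_rH_r\ell_r$, a finite sum with coefficients $H_r$ and local fields $\ell_r$. The product rule gives
\begin{align*}
\Dv(HA)&=H\Dv A+m^{-1}\sum_rH_r\,A\ell_r,\\
\Dv(m^{-1}H\,s\wedge s')&=H\Big(s\frac{\dv s'}m-s'\frac{\dv s}m\Big)+\frac Hm\{(Ds)s'-(Ds')s\}\\
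&\quad+\frac1m\sum_rH_r\Big(s\frac{\ell_r\T s'}m-s'\frac{\ell_r\T s}m\Big).
\end{align*}
The fields $\Dv A$, $A\ell_r$, $(Ds)s'$ and $(Ds')s$ are local, and the four fractions inside parentheses are averages. All the assertions follow.
\end{proof}

For $\delta>0$, let $G_\delta=\{Q\ge\delta,\ \bar b\ge\delta\}$ and $\chi_\delta=h(Q/\delta)h(\bar b/\delta)$. This coefficient vanishes outside $G_\delta$ and equals one on $G_{2\delta}$.

\emph{Step 1: a gain of order $m$ on $G_\delta$.} Where $\Psi\ne0$, put
\[
A^\circ=A-\{(A\Psi)\wedge\Psi\}/|\Psi|^2 .
\]
This matrix is antisymmetric, $\|A^\circ\|\le6$, and $A^\circ\Psi=0$ because $\Psi\T A\Psi=0$. Taking the divergence of the last identity gives $\Psi\T\Dv A^\circ=-\sum_{j,k}A^\circ_{jk}(D\Psi)_{jk}$. Since $\|D\Psi\|\le1$, replacing $A^\circ$ by $A$ changes this sum by at most $4$. Furthermore,
\[
\sum_{j,k}A_{jk}(D\Psi)_{jk}=\sum_{j<k}W_{jk}^2(\psi_k'^3-\psi_j'^3)(\psi_k'-\psi_j')\ge mQ/3,
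\]
because the cube is increasing and $3$-Lipschitz on $[-1,1]$.

Let $\chi=\chi_{\delta/2}$ and $g^{(0)}=t\Dv(\chi^2A^\circ)$. For $m\ge48/\delta$,
\[
\Psi\T g^{(0)}=t\chi^2\,\Psi\T\Dv A^\circ\le-t\chi^2\delta m/12 .
\]
Also $g^{(0)}=t\chi\{\Dv(\chi A^\circ)+A^\circ\nabla\chi\}$. As $\chi/\bar b$ is a coefficient, Lemma \ref{l1} gives $|g^{(0)}|\le t\chi K_\delta m^{1/2}$ for some $K_\delta\ge1$. Take $t=\delta/(12K_\delta^2)$ and $\gamma_\delta=\{\delta/(12K_\delta)\}^2$. Then
\begin{equation}\label{gain}
m^{-1}|\Psi+g^{(0)}|^2\le\bar b-\gamma_\delta\,1\{e\in G_\delta\}\quad\text{for all }e .
\end{equation}

\emph{Step 2: a nearly optimal correction that loses little.} Choose a sequence $f_1,f_2,\ldots$ that contains, for every $k$, a subset of the smooth compactly supported functions of $(e_{-k},\ldots,e_k)$ that is dense in the $C^1$ norm. Let $s_l$ be the regular field with $j$th coordinate $f_l(e_{j-k},\ldots,e_{j+k})$, taken as zero if the window leaves $\{1,\ldots,m\}$.

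Fix an integer $L\ge1$, and put $\delta=1/L$ and $\eta=\delta\gamma_\delta/5\le\delta$. Choose a smooth compactly supported function $\tilde\psi$ such that $|\tilde\psi-\psi|\le\eta^2$ and $|\tilde\psi'-\psi'|\le\eta^2$. Let $s_0$ be the field (\ref{score}) with $\tilde\psi$ in place of $\psi$. Define the $m\times(L+1)$ matrix $S=(s_0,\ldots,s_L)$ and
\[
N=S\T S/m,\qquad d_l=\dv s_l/m,\qquad \vartheta=(N+\eta I)^{-1}d,\qquad J=\vartheta\T d\ge0 .
\]
Since $J=\max_x\{2x\T d-x\T(N+\eta I)x\}$, with the maximum at $\vartheta$,
\begin{equation}\label{J}
|S\vartheta|^2\le mJ,\qquad J\ge d_l^2/(N_{ll}+\eta)\quad(0\le l\le L).
\end{equation}
Put
\[
u=\frac{\chi_\delta\,S\vartheta}{J+\eta},\qquad
\omega=\frac{\chi_\delta J}{J+\eta}\in[0,1],\qquad
g^{(1)}=\Dv(m^{-1}u\wedge\Psi).
\]
Each $\chi_\delta\vartheta_l/(J+\eta)$ is a coefficient. So Lemma \ref{l1} gives $g^{(1)}=\bar au-\omega\Psi+O(m^{-1/2})$. If $J>0$, then $\bar au=\omega\,\bar aS\vartheta/J$, and if $J=0$, then $u=0$. By convexity and (\ref{J}), for all large $m$ and all $e$,
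\begin{equation}\label{near}
m^{-1}|\Psi+g^{(1)}|^2\le(1-\omega)\bar b+\frac{\chi_\delta\,\bar a^2}{J+\eta}+\eta .
\end{equation}
The choice of $\tilde\psi$ gives $\bar a^2\le d_0^2+2\eta^2$ and $N_{00}\le\bar b+3\eta^2$. With (\ref{J}) for $l=0$, this yields $\bar a^2\le J\bar b+4\eta(J+\eta)$. Hence
\begin{equation}\label{loss}
m^{-1}|\Psi+g^{(1)}|^2\le\bar b+5\eta\,1\{e\in G_\delta\},
\end{equation}
where the indicator appears because $g^{(1)}$ vanishes outside $G_\delta$.

\emph{Step 3: proof of (1).} Let $g=\delta g^{(0)}+(1-\delta)g^{(1)}$. Since $5\eta=\delta\gamma_\delta$, convexity, (\ref{gain}) and (\ref{loss}) give $|\Psi+g|\le|\Psi|$ everywhere. By Lemma \ref{l1}, $g$ has zero divergence and a Lipschitz constant bounded in $m$ for each $L$. Choose $m_1<m_2<\cdots$ so that, for $m\ge m_L$, the bounds (\ref{gain}) and (\ref{near}) hold and this Lipschitz constant is at most $m^{1/4}$. For $m_L\le m<m_{L+1}$, let $g_m$ be the field built with this $L$, and let $g_m=0$ for $m<m_1$. This proves (1). As $m\to\infty$ we have $L\to\infty$ and $\delta,\eta\to0$.

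\emph{Step 4: proof of (2).} By the ergodic theorem, almost surely $\bar a\to a=w_0E\psi'(e_1)>0$ and
\[
\liminf\bar b\ge\lambda^2E\psi^2(e_1),\qquad
\liminf Q\ge w_q^2E\{\varphi(e_{1+q})-\varphi(e_1)\}^2 .
\]
Both bounds are positive. Indeed $P(|e_1|<1)>0$, the pair $(e_1,e_{1+q})$ has a density, and $\psi$ and $\varphi$ are nonconstant polynomials on $(-1,1)$. Hence $\chi_\delta=1$ for all large $m$, almost surely.

Apply the ergodic theorem to the second inequality in (\ref{J}), for one fixed $l$ at a time. By the density of the $f_l$, we get $\liminf J\ge\I$ almost surely, and so $\omega\to1$. Now (\ref{gain}), (\ref{near}) and convexity give
\begin{equation}\label{limsup}
\limsup_{m\to\infty}m^{-1}|\Psi_m^*(e)|^2\le a^2/\I\quad\text{almost surely}.
\end{equation}
The variables on the left are at most one, and $m^{-1}E\dv\Psi_m^*=E\bar a\to a$. By Fatou's lemma, $\limsup m\,v(\Psi_m^*,P_m)\le1/\I$.

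For the lower bound we may assume $\I<\infty$. Any bounded Lipschitz function is a limit of smooth compactly supported functions that converge boundedly and almost everywhere, together with their gradients. As $P_m$ has a density, (\ref{I}) extends to such functions. By stationarity, $\{E(\partial\Phi_j/\partial e_j)\}^2\le\I E\Phi_j^2$ for every score $\Phi$ and every $j$. The Cauchy--Schwarz inequality then gives $(E\dv\Phi)^2\le m\I E|\Phi|^2$. This proves (2). It also shows that $m^{-1}E|\Psi_m^*|^2\to a^2/\I$. Combined with (\ref{limsup}) and boundedness, this implies
\begin{equation}\label{L1}
m^{-1}|\Psi_m^*(e)|^2\to a^2/\I\quad\text{in }L^1 .
\end{equation}

\emph{Step 5: proof of (3).} In this step $e_i$ is the error vector of subject $i$. With probability arbitrarily close to one, the rounded $\hat\beta$ takes one of boundedly many values. It is thus enough to treat $\hat\beta=\beta+\epsilon$ for a deterministic $\epsilon=O\{(nm)^{-1/2}\}$. This is Le Cam's discretization device (van der Vaart, 1998, Section 5.7). We may take $\Gamma=I_p$.

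We use the second-order Stein identity (Bellec and Zhang, 2021). If $x$ is standard normal in $\R^m$ and $\Phi:\R^m\to\R^m$ is Lipschitz, then $x\T\Phi(x)-\dv\Phi(x)$ has mean zero and variance $E|\Phi|^2+E\tr\{(D\Phi)^2\}$. Apply this to $\Psi_m^*(e_i-X_i\epsilon)-\Psi_m^*(e_i)$ as a function of one column of $X_i$, given $e_i$ and the other columns. The resulting variance is at most $2(1+m^{1/4})^2m|\epsilon|^2$. Summing over the independent subjects and using $\dv\Psi_m^*=\dv\Psi$, we obtain
\[
\sum_iX_i\T\Psi_m^*(r_i)=\sum_iX_i\T\Psi_m^*(e_i)-\epsilon\sum_i\dv\Psi(r_i)+O_p(m^{1/4}).
\]

The largest entry of the vectors $X_i\epsilon$ tends to zero in probability, and $\psi'$ is Lipschitz. Hence $\max_i\|D\Psi(r_i)-D\Psi(e_i)\|=o_p(1)$. Given the errors, $\sum_iX_i\T D\Psi(e_i)X_i$ has mean $\sum_i\dv\Psi(e_i)\,I_p$, and each entry has variance at most $2nm$. Since $\bar a\to a$ in $L^1$, it follows that, in probability,
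\[
\frac1{nm}\sum_i\dv\Psi(r_i)\to a,\qquad
\frac1{nm}\sum_iX_i\T D\Psi(r_i)X_i\to aI_p .
\]
Substituting in (\ref{onestep}),
\[
\sqrt{nm}\,(\tilde\beta-\beta)=\{I_p+o_p(1)\}\frac1{a\sqrt{nm}}\sum_iX_i\T\Psi_m^*(e_i)+o_p(1).
\]
Given the errors, the sum is normal with mean zero and covariance $\sum_i|\Psi_m^*(e_i)|^2I_p$. The result follows from (\ref{L1}). \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49, 1864--1903.

Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 855--903.

Carath\'eodory, C. (1909). Untersuchungen \"uber die Grundlagen der Thermodynamik. \emph{Math. Ann.} 67, 355--386.

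Fan, Y., Qin, G. and Zhu, Z. (2012). Variable selection in robust regression models for longitudinal data. \emph{J. Multivariate Anal.} 109, 156--167.

Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex $M$-estimation via score matching. arXiv:2403.16688.

Fu, L., Li, J. and Wang, Y.-G. (2020). Robust approach for variable selection with high dimensional longitudinal data analysis. arXiv:2011.06241.

Godambe, V. P. (1960). An optimum property of regular maximum likelihood estimation. \emph{Ann. Math. Statist.} 31, 1208--1211.

He, X., Fung, W. K. and Zhu, Z. (2005). Robust estimation in generalized partial linear models for clustered data. \emph{J. Amer. Statist. Assoc.} 100, 1176--1184.

Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.

Hurwicz, L. and Richter, M. K. (1979). Ville axioms and consumer theory. \emph{Econometrica} 47, 603--619.

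Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6, 695--709.

James, W. and Stein, C. (1961). Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.} 1, 361--379.

Li, B. and McCullagh, P. (1994). Potential functions and conservative estimating functions. \emph{Ann. Statist.} 22, 340--356.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73, 13--22.

Lv, J., Yang, H. and Guo, C. (2015). An efficient and robust variable selection method for longitudinal generalized linear models. \emph{Comput. Statist. Data Anal.} 82, 74--88.

Qu, A., Lindsay, B. G. and Li, B. (2000). Improving generalised estimating equations using quadratic inference functions. \emph{Biometrika} 87, 823--836.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} 1, 197--206.

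van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wang, Y.-G., Lin, X. and Zhu, M. (2005). Robust estimating functions and bias correction for longitudinal data analysis. \emph{Biometrics} 61, 684--691.

Young, E. H. and Shah, R. D. (2024). Sandwich boosting for accurate estimation in partially linear models for grouped data. arXiv:2307.11401.

\endgroup

\end{document}
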